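\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sep}{\mathrm{sep}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\clip}{clip}

\title{On the Least Possible Agreement Between Orderings of Probability Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier's outputs can be ranked from least to most confident in many ways. \citet{maaz} showed that the usual score functions give one and the same ranking for two classes, but not for three or more. We ask how far apart the rankings can be, allowing all Schur-convex scores. We first show that no two such scores are negatively correlated when the output is symmetric Dirichlet, or is the softmax of i.i.d.\ Gaussian logits at any temperature. This fails for truncated Gaussian logits, even for the $L^\infty$ and $L^2$ norms. Next, we prove an asymptotically sharp correlation inequality for the majorization order under the uniform distribution on the simplex. It shows that with $k$ classes, the smallest possible Kendall correlation between two scores is $(\frac12+o(1))\frac{\log k}{k}$, and the smallest Spearman correlation is $(\frac34+o(1))\frac{\log k}{k}$. Both are attained asymptotically by the $L^\infty$ norm and the separation distance to the uniform vector.
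\end{abstract}

\section{Introduction}

A deployed classifier usually sees far more data than anyone can label, so its accuracy has to be estimated from its own outputs. The average thresholded confidence (ATC) method of \citet{garg} does this by giving each output a confidence score and counting the scores that fall below a threshold. The user has to choose the score function, and there are many candidates: the largest probability, negative entropy, and various distances to the uniform vector.

\citet{maaz} observed that this choice matters only through the ordering it puts on the probability simplex. They proved that six common scores give the same ordering for two classes, and showed by example that this ends at three classes. In their experiments, the six scores nevertheless gave similar estimates.

An example shows that two orderings differ somewhere, but not how often. All of these scores are meant to measure the same thing, and one might expect that to force some agreement. Can two of them be negatively correlated? If not, how weakly correlated can they be, and which pair agrees least? In this paper, we answer the first question for a class of output distributions containing the standard models, and the other two, asymptotically, for the uniform distribution.

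\subsection{Related Literature}

The comparison of orderings in \citet{maaz} is qualitative, as is the later comparison of maximum confidence with entropy in \citet{brom}. The scores in both papers respect the majorization order \citep{moa}, so they cannot rank two comparable vectors in opposite ways. This says little when there are many classes, because two independent uniform vectors are comparable with probability tending to zero \citep{cunden}.

Positive correlation of monotone functions goes back to \citet{harris}, \citet{epw} and \citet{fkg}. Versions are known for normal and multinomial vectors ordered by a convex cone \citep{css,cs}, and for permutations in the Bruhat order \citep{jll}. For the uniform distribution on the simplex, nonnegative correlation of scores can be deduced from Harris's inequality by iterating the decomposition (\ref{polar}) below. We know of no earlier result covering general symmetric Dirichlet vectors or Gaussian softmax vectors.

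The closest quantitative results are those of \citet{talagrand} and \citet{dns} on product spaces. They bound the covariance of two monotone functions below by a constant times $x/\log(e/x)$ or $x/\log^2(e/x)$, where $x$ measures how much the functions depend on the same coordinates. When $x$ is polynomially small in $k$, such bounds give away at least a factor of $\log k$. We have to keep that factor, and also the constant in front of it.

\textbf{Our Contribution.}
We give a condition on the distribution of the logits under which any two scores are nonnegatively correlated (Theorem \ref{sign}). For uniform outputs, we show that the sets flagged by two scores, if they have probabilities $a$ and $b$, overlap in probability at least
\[
ab+\frac{\log k}{k}\Big(a\log\frac1a\cdot b\log\frac1b-o(1)\Big),
\]
and that this is sharp for every $a$ and $b$ (Theorem \ref{main}). We then find the least possible rank correlations, and the largest possible gap between two ATC estimates under bounded shift (Theorem \ref{rank}). The main step is an isoperimetric inequality for majorization (Lemma \ref{facet}).

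\section{Theory}

\subsection{Background}

Let $\Delta^{k-1}\subset\R^k$ be the probability simplex and $u=(1/k,\dots,1/k)$ its centroid. Write $T_m(p)$ for the sum of the $m$ largest components of $p$. We say that $q$ \emph{majorizes} $p$, written $p\prec q$, if $T_m(p)\le T_m(q)$ for all $m$. A function $s$ is \emph{Schur-convex} if $p\prec q$ implies $s(p)\le s(q)$, and \emph{Schur-concave} if $-s$ is Schur-convex. Schur-convexity means that $s$ ignores the class names and does not decrease when probability moves from a less likely class to a more likely one. Symmetric convex functions are Schur-convex \citep{moa}.

\begin{definition}[Score]
A \emph{score} is a Schur-convex function $s:\Delta^{k-1}\to\R$ whose level sets have Lebesgue measure zero.
\end{definition}

All six functions of \citet{maaz} are scores: the $L^\infty$ and $L^2$ norms, negative entropy, and the $L^1$, $L^2$ and Jensen--Shannon distances to $u$. Two scores will have a special role:
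\[
s_{\max}(p)=\max_i p_i,\qquad s_{\sep}(p)=1-k\min_i p_i .
\]
The first is the $L^\infty$ norm, and the second is the separation distance to $u$.

Suppose the output $P$ on the source domain has a law $\mu$ with a density, and the source error is $\Gamma\in(0,1)$. At the population level, ATC picks $t$ so that $A=\{s\le t\}$ has $\mu(A)=\Gamma$. It estimates the target error by $\mu'(A)$, where $\mu'$ is the law of the output on the target domain.

We use the two standard measures of agreement between scores $s$ and $\hat s$. With $P'$ an independent copy of $P$, Kendall's correlation is
\[
\tau(s,\hat s)=\E\,\mathrm{sign}\big[(s(P)-s(P'))(\hat s(P)-\hat s(P'))\big].
\]
Let $U$ and $\hat U$ be the uniform variables obtained by applying to $s(P)$ and $\hat s(P)$ their own distribution functions. Spearman's correlation is $\rho(s,\hat s)=12\,\E[U\hat U]-3$. Scores that induce the same ordering have $\tau=\rho=1$.

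Throughout, logarithms are natural and $I(x)=x\log(1/x)$, with $I(0)=0$.

\subsection{Orderings}

An ordering is described by the sets that fall below its thresholds, so we work with these sets.

\begin{definition}[Lower set]
A set $A\subseteq\Delta^{k-1}$ is a \emph{lower set} if $q\in A$ and $p\prec q$ imply $p\in A$.
\end{definition}

Lower sets are monotone sets in the coordinates $T_1,\dots,T_{k-1}$. Hence they, and all Schur-convex functions, are Lebesgue measurable. Our first lemma reduces questions about scores to the overlap of two lower sets.

\begin{lemma}[Agreement Lemma]\label{agree}
\leavevmode
\begin{enumerate}
\item Let $J\ge0$ be $C^1$ on $[0,1]$, with $|J'|\le L$ and $\bar J=\int_0^1J$. Let $\gamma\ge0$ satisfy $\gamma L^2\le1$. Suppose that $\mu(A\cap B)\ge ab+\gamma J(a)J(b)$ for all lower sets $A,B$, where $a=\mu(A)$ and $b=\mu(B)$. Then any two scores satisfy
\begin{equation}\label{taurho}
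\rho\ge12\gamma\bar J^2,\qquad \tau\ge\tfrac13(1-\gamma L^2)\rho+4\gamma\bar J^2 .
\end{equation}
\item Let $\mu(A)=\mu(B)=\Gamma$ and $0\le\eta\le1$. Over all laws $\mu'$ with $|d\mu'/d\mu-1|\le\eta$, the maximum of $|\mu'(A)-\mu'(B)|$ is $2\eta(\Gamma-\mu(A\cap B))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C(a,b)=\Prob[U\le a,\hat U\le b]$. Both events are lower sets, so $C(a,b)-ab\ge\gamma J(a)J(b)\ge0$. We use the standard formulas $\rho=12\iint(C(a,b)-ab)\,da\,db$ and $\tau=4\,\E\,C(U,\hat U)-1$ \citep{nelsen}. The first gives the bound on $\rho$. By Hoeffding's covariance identity,
\[
\E[J(U)J(\hat U)]=\bar J^2+\iint J'(a)J'(b)(C(a,b)-ab)\,da\,db\ge\bar J^2-L^2\rho/12 .
\]
Hence $\E\,C(U,\hat U)\ge\frac14+\frac\rho{12}+\gamma(\bar J^2-L^2\rho/12)$, which is the bound on $\tau$.

For the second part, $\mu'(A)-\mu'(B)=\int(\I_A-\I_B)(d\mu'/d\mu-1)\,d\mu$. Its absolute value is at most $\eta\,\mu(A\triangle B)$, with equality for the density $1+\eta(\I_A-\I_B)$.
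\end{proof}

\subsection{The Case of Independent Logits}

We begin with the sign of the correlation. Call a law on the simplex \emph{associated} if $\Cov(f,g)\ge0$ for all bounded Schur-convex $f$ and $g$. The proof below uses the conditioning argument of \citet{epw}. It needs a monotonicity property given the sum, in the spirit of \citet{efron}, which we obtain from the induction itself.

\begin{theorem}\label{sign}
Let $Z_1,\dots,Z_k$ be independent with common density $e^{-V}$, where $V\in C^3(\R)$ and $V'''\le V''$. Then the law of $P=\mathrm{softmax}(Z)$ is associated. In particular, any two scores have $\tau\ge0$ and $\rho\ge0$.
\end{theorem}

\begin{proof}
The variables $e^{Z_i}$ have density $w(x)=e^{-V(\log x)}/x$. For $\lambda\ge1$,
\begin{equation}\label{convex}
\log\frac{w(\lambda x)}{w(x)}=-\log\lambda-\int_0^{\log\lambda}V'(v+\log x)\,dv
\end{equation}
is convex in $x$, since the integrand has second derivative $(V'''-V'')/x^2\le0$ in $x$.

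For $\sigma>0$ and $0<t<1/n$, let $\nu_{n,\sigma,t}$ be the law on $\Delta^{n-1}$ with density proportional to $\I[\min_ip_i>t]\prod_iw(\sigma p_i)$. We show by induction on $n$ that all these laws are associated. For $n=1$ they are point masses.

First note that association in dimension $n$ implies, for bounded Schur-convex $f$,
\begin{equation}\label{compare}
\int f\,d\nu_{n,\sigma',t'}\le\int f\,d\nu_{n,\sigma,t}\qquad\text{if }\sigma'\le\sigma\text{ and }t'\ge t .
\end{equation}
Indeed, the density of the first law with respect to the second is proportional to $\I[\min_ip_i>t']\prod_iw(\sigma'p_i)/w(\sigma p_i)$. This is bounded, and it is Schur-concave by (\ref{convex}). So its covariance with $f$ is at most zero.

Now assume association in dimension $n-1$, and let $X\sim\nu_{n,\sigma,t}$. Given $\min_iX_i=r$, the other components form the vector $(1-r)Q$, where $Q$ has the law
\[
\nu^r=\nu_{n-1,\;\sigma(1-r),\;r/(1-r)} .
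\]
Also $T_m(X)=(1-r)T_m(Q)$ for $m\le n-1$. For bounded Schur-convex $f$ on $\Delta^{n-1}$ and $q\in\Delta^{n-2}$, put
\[
f_r(q)=\sup\{f(p):T_m(p)\le(1-r)T_m(q)\text{ for all }m\le n-1\},
\]
with the empty supremum equal to $\inf f$. Then $f(X)=f_r(Q)$, and $f_r(q)$ is Schur-convex in $q$ and nonincreasing in $r$. By (\ref{compare}) in dimension $n-1$, the function $F(r)=\int f_r\,d\nu^r$ is nonincreasing. Define $g_r$ and $G$ in the same way from a second function $g$. With $r=\min_iX_i$ random,
\[
\Cov(f(X),g(X))=\E\,\Cov_{\nu^r}(f_r,g_r)+\Cov(F(r),G(r)).
\]
The first term is nonnegative by induction. The second is nonnegative because $F$ and $G$ are nonincreasing functions of one real variable. This completes the induction.

Lastly, let $S=\sum_ie^{Z_i}$. For almost every $\sigma$, the law of $P$ given $S=\sigma$ has density proportional to $\prod_iw(\sigma p_i)$, and is the total variation limit of $\nu_{k,\sigma,t}$ as $t\to0$. So it is associated, and by (\ref{compare}), $\E[f(P)\mid S=\sigma]$ is nondecreasing in $\sigma$. The same covariance decomposition, now given $S$, shows that the law of $P$ is associated. Lemma \ref{agree} with $\gamma=0$ gives the last claim.
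\end{proof}

\begin{remark}
Gaussian logits have $V'''=0<V''$ at every temperature. The symmetric Dirichlet law with any parameter $\alpha>0$ comes from $V(z)=e^z-\alpha z+\text{const}$, for which $V'''=V''$.
\end{remark}

Independence of the logits is not enough, even with a log-concave density.

\begin{proposition}\label{trunc}
Let the logits be independent standard Gaussians conditioned to lie in $[-c,c]$. As $k\to\infty$, we have $\tau(s_{\max},s_{\sep})\to-1$. If $c$ is large enough, the Kendall correlation of the $L^\infty$ and $L^2$ norms also has a negative limit.
\end{proposition}

\begin{proof}
Let $m_j=\E e^{jZ_1}$ and $\hat m_j=\frac1k\sum_ie^{jZ_i}$. The extreme logits are within $O_{\Prob}(1/k)$ of $\pm c$. Up to deterministic constants and errors of this size, $\log\max_iP_i$, $-\log\min_iP_i$ and $\log\|P\|_2^2$ are therefore equal to
\[
-\log\hat m_1,\qquad \log\hat m_1,\qquad \log\hat m_2-2\log\hat m_1 .
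\]
After centering and multiplying by $\sqrt k$, these converge jointly to a Gaussian vector. Its first two components are opposite. The first and third have covariance $2m_2/m_1^2-1-m_3/(m_1m_2)$, which tends to $-(e-1)^2$ as $c\to\infty$. Kendall's correlation passes to weak limits with continuous marginals, and for a Gaussian pair it has the sign of the covariance.
\end{proof}

\subsection{Exploring Lower Sets}

We now prepare to measure the size of the correlation. Let $\mu_n$ be the uniform law on $\Delta^{n-1}$. The simplex is a union of $n$ congruent pyramids with apex $u$. So, up to a permutation of its components, $P\sim\mu_n$ can be written as
\begin{equation}\label{polar}
P=u+R\big((\Theta,0)-u\big),
\end{equation}
where $R=s_{\sep}(P)$ and $\Theta\sim\mu_{n-1}$ are independent, and $R^{n-1}$ is uniform on $[0,1]$.

\begin{definition}[Facet gap]
For a lower set $A\subseteq\Delta^{n-1}$ with $n\ge2$, let $A^*=\{\theta\in\Delta^{n-2}:(\theta,0)\in A\}$, which is again a lower set. The \emph{facet gap} of $A$ is $\delta(A)=\mu_n(A)-\mu_{n-1}(A^*)$.
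\end{definition}

\begin{lemma}\label{crude}
If $A$ is a lower set with $\mu_n(A)=a$, then $\delta(A)\ge a(1-a)/(n-1)$.
\end{lemma}

\begin{proof}
Cut $[0,1]$ at $n-1$ independent uniform points. The vector of lengths has law $\mu_n$. Let $f$ indicate that it lies in $A$. Let $f_i$ indicate that the vector of lengths lies in $A^*$ when the $i$th point is omitted. Merging two pieces moves a vector up in majorization, so $f_i\le f$ and $\E(f-f_i)^2=\delta(A)$. Since $f_i$ does not depend on the $i$th point, the Efron--Stein inequality \citep{blm} gives $a(1-a)=\Var f\le\sum_i\E(f-f_i)^2$.
\end{proof}

The next lemma turns a bound on the facet gap of one set into a correlation inequality for two, with almost no loss in the constant. The method, a pointwise inequality followed by induction on the dimension, is in the style of \citet{bobkov}. For a $C^1$ function $J$, write
\[
r_J(x,\alpha)=J(x)-J(x-\alpha)-\alpha J'(x),\qquad0\le\alpha\le x\le1 .
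\]

\begin{lemma}[Transfer Lemma]\label{transfer}
Let $c,K,L>0$. Let $J:[0,1]\to[0,1]$ be $C^1$, with $J(0)=J(1)=0$, $|J'|\le L$ and $r_J(x,\alpha)\le\min(\alpha,K\alpha^2)$. Suppose that $\delta(A)\ge cJ(\mu_n(A))$ for all $2\le n\le k$ and all lower sets $A\subseteq\Delta^{n-1}$. Then lower sets $A,B\subseteq\Delta^{k-1}$ of measures $a,b$ satisfy
\[
\mu_k(A\cap B)\ge ab+\gamma J(a)J(b),\qquad\gamma=\frac{c}{1+\sqrt{Kc}+L^2c}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x,y)=xy+\gamma J(x)J(y)$. We first show that if $cJ(x)\le\alpha\le x$ and $cJ(y)\le\beta\le y$, then
\begin{equation}\label{point}
\Psi(x-\alpha,y-\beta)\ge\Psi(x,y)-\alpha\,\partial_x\Psi(x,y)-\beta\,\partial_y\Psi(x,y).
\end{equation}
The left side minus the right side is
\[
\alpha\beta-\gamma\big[J(y)r_J(x,\alpha)+J(x)r_J(y,\beta)\big]+\gamma\big(J(x-\alpha)-J(x)\big)\big(J(y-\beta)-J(y)\big).
\]
The last term is at least $-\gamma L^2\alpha\beta$. For the square bracket there are two cases.
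\begin{itemize}
\item If $\alpha\le\sqrt{c/K}$, then $cJ(y)r_J(x,\alpha)\le\beta K\alpha^2\le\sqrt{Kc}\,\alpha\beta$ and $cJ(x)r_J(y,\beta)\le\alpha\beta$.
\item If $\alpha>\sqrt{c/K}$, then $cJ(y)r_J(x,\alpha)\le\alpha\beta$ and $cJ(x)r_J(y,\beta)\le c\beta\le\sqrt{Kc}\,\alpha\beta$.
\end{itemize}
In both cases the bracket is at most $(1+\sqrt{Kc})\alpha\beta/c$. The choice of $\gamma$ now gives (\ref{point}).

Next we prove $\mu_n(A\cap B)\ge\Psi(\mu_n(A),\mu_n(B))$ by induction on $n\le k$. For $n=1$, both measures are $0$ or $1$ and equality holds. For $n\ge2$ and $0<z\le1$, consider the lower set
\[
A_z=\{p\in\Delta^{n-1}:u+z^{1/(n-1)}(p-u)\in A\}.
\]
Put $x(z)=\mu_n(A_z)$ and $F(z)=\mu_{n-1}(A_z^*)$, and define $y(z)$ and $G(z)$ from $B$ likewise. By (\ref{polar}), $x(z)=z^{-1}\int_0^zF$. Thus $x$ is locally absolutely continuous, and almost everywhere
\[
-zx'(z)=x(z)-F(z)=\delta(A_z)\ge cJ(x(z)).
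\]
The same holds for $y$. Applying (\ref{point}) with $\alpha=x-F$ and $\beta=y-G$, and then the induction hypothesis, we get
\[
\frac{d}{dz}\big[z\Psi(x(z),y(z))\big]\le\Psi(F(z),G(z))\le\mu_{n-1}(A_z^*\cap B_z^*).
\]
Over $(0,1]$, the left side integrates to $\Psi(\mu_n(A),\mu_n(B))$, and by (\ref{polar}) the right side integrates to $\mu_n(A\cap B)$.
\end{proof}

Lemma \ref{crude} is too weak by a factor of $\log n$. To recover it, we treat the few largest components separately from the others, using the following inequality. For $f$ with values in $[0,1]$, write $\Ent f=I(\E f)-\E I(f)$. Write $v_\pm=\max(\pm v,0)$.

\begin{lemma}\label{entropy}
Let $Y$ and $W$ be vectors whose components are all independent standard exponentials. Let $f(Y,W)\in[0,1]$ be locally Lipschitz on the open orthant, with $\E f>0$. Then, for an absolute constant $C_0$,
\[
\Ent f\le\sum_i\E\big[(\partial_{Y_i}f)_-+Y_i(\partial_{Y_i}f)_+\big]+\frac{C_0}{\E f}\,\E\|\nabla_Wf\|_2 .
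\]
\end{lemma}

\begin{proof}
First let $g\in[0,1]$ be a locally Lipschitz function of $Y_1$ alone. Entropy is convex and positively homogeneous, so $\Ent g\le\int_0^1I(\Prob[g>v])\,dv$. The set $\{g>v\}$ is a disjoint union of open intervals $(s_j,t_j)$. As $I$ is subadditive and $I'\ge-1$ on $(0,1]$,
\[
I(\Prob[g>v])\le\sum_jI(e^{-s_j}-e^{-t_j})\le\sum_j\big(s_je^{-s_j}+e^{-t_j}\big).
\]
For almost every $v$, the derivative $g'$ exists and is nonzero on $g^{-1}(v)$. It is then positive at each $s_j>0$ and negative at each $t_j<\infty$. Integrating over $v$ with the one-dimensional area formula gives $\Ent g\le\E[(g')_-+Y_1(g')_+]$.

Now let $\bar f=\E[f\mid W]$, so that $\Ent f=\E\,\Ent_Yf+\Ent\bar f$. Subadditivity of entropy \citep{blm} gives $\E\,\Ent_Yf\le\sum_i\E\,\Ent_{Y_i}f$, and we apply the one-variable bound to each term. For the other part, $\log x\le x-1$ gives
\[
\Ent\bar f\le\frac{\Var\bar f}{\E f}\le\frac{\E|\bar f-\E f|}{\E f}\le\frac{\E\big|f-\E[f\mid Y]\big|}{\E f}.
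\]
By \citet{bh}, products of exponential laws satisfy Cheeger's inequality with a constant independent of the dimension: $\E|g(W)-\E g(W)|\le C_0\E\|\nabla g(W)\|_2$ for bounded locally Lipschitz $g$. Applying it for each fixed $Y$ completes the proof.
\end{proof}

\begin{lemma}[Facet Lemma]\label{facet}
For every $\varepsilon\in(0,\frac12)$ there is an $n_0$ such that, for all $n\ge n_0$ and all lower sets $A\subseteq\Delta^{n-1}$ of measure $a\in[\varepsilon,1-\varepsilon]$,
\[
\delta(A)\ge(1-\varepsilon)\frac{\log n}{n}\,I(a).
\]
\end{lemma}

\begin{proof}
We describe $A$ by a function $\Phi$, bound the gradient of $\Phi$, and apply Lemma \ref{entropy}. All $O(\cdot)$ and $o(\cdot)$ terms are for $n\to\infty$ with $\varepsilon$ fixed, and do not depend on $A$.

\emph{Step 1: the facet gap bounds a derivative.}
For $p\ne u$ and $1\le m\le n-1$, let $\ell_m(p)=T_m(p)-m/n$, which is positive. Define
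\[
\varphi(y)=\inf_{q\in A\setminus\{u\}}\max_m\big(y_m-\log\ell_m(q)\big),\qquad
\Phi(p)=\varphi\big(\log\ell_1(p),\dots,\log\ell_{n-1}(p)\big).
\]
The function $\varphi$ is finite and nondecreasing, and $\varphi(y+t\mathbf 1)=\varphi(y)+t$. Hence it is Lipschitz, and its gradient is almost everywhere a probability vector. If $p\in A$ then $\Phi(p)\le0$, and if $\Phi(p)<0$ then $p\in A$.

By (\ref{polar}), $\Phi(P)=\log R+\xi$, where $\xi=\Phi(\Theta,0)$. Thus $\Phi(P)$ has the continuous distribution function
\[
h(t)=\E\min\big(1,e^{(n-1)(t-\xi)}\big),
\]
and $h(0)=a$. We have $\xi\ge0$, because $\ell_{n-1}(\Theta,0)=1/n$ is the largest value of $\ell_{n-1}$. So $\xi=0$ whenever $\Theta\in A^*$. By dominated convergence, the right derivative of $h$ at $0$ is
\begin{equation}\label{deriv}
h'_+(0)=(n-1)\big(a-\Prob[\xi=0]\big)\le(n-1)\,\delta(A).
\end{equation}

\emph{Step 2: coordinates.}
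Let $M=\lceil\log^3n\rceil$ and $N=\lceil n/2\rceil$, with $n$ so large that $M<n/2$. The sorted vector $P$ is distributed as $x/S$, where $x_1\ge\dots\ge x_n$ are the order statistics of $n$ independent standard exponentials and $S=\sum_ix_i$. For $M<j\le n$ let $W_j=j(x_j-x_{j+1})$, with $x_{n+1}=0$. Let $Y_1,\dots,Y_M$ be the numbers $x_i-x_{M+1}$, $i\le M$, in random order. By the representation of \citet{renyi}, the $Y_i$ and $W_j$ are independent standard exponentials.

Let $H_m$ be the set of indices of the $\min(m,M)$ largest $Y_i$, and let $Y_\Sigma=\sum_iY_i$. Then
\[
S=Y_\Sigma+\sum_{j>M}W_j,\qquad ST_m=\sum_{i\in H_m}Y_i+\sum_{j>M}\min(1,m/j)\,W_j .
\]
Put $\Lambda_m=S\ell_m$. Where the $Y_i$ are distinct,
\begin{equation}\label{partials}
\partial_{Y_i}\log\ell_m=\frac{\I[i\in H_m]-T_m}{\Lambda_m},\qquad
\partial_{W_j}\log\ell_m=\frac{\min(1,m/j)-m/n}{\Lambda_m}-\frac1S .
\end{equation}

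\emph{Step 3: a cutoff.}
For $m\ge M$ we have $\Lambda_m\ge m\zeta_m$, where $\zeta_m=\sum_{j>m}(1/j-1/n)W_j$. Both $\Var\zeta_m$ and $\|\nabla\zeta_m\|_2^2$ are at most $1/m$. Also $\E\zeta_M=\log(n/M)-1+o(1)$ and $\E\zeta_N\to\log2-\frac12>0.19$. Put $\kappa=\log(n/M)-3$, so that $\kappa\sim\log n$. With $\clip(v)=\min(1,v_+)$, define
\[
\chi=\clip(\zeta_M-\kappa)\,\clip(20\zeta_N-2)\,\clip(2-Y_\Sigma/\sqrt n).
\]
By the inequalities of Chebyshev and Markov, $\Prob[\chi=1]\to1$. Moreover, almost everywhere,
\begin{equation}\label{chi}
-n^{-1/2}\le\partial_{Y_i}\chi\le0,\qquad\|\nabla_W\chi\|_2=O(M^{-1/2}).
\end{equation}
Where $\chi>0$, we have $\Lambda_M\ge M\kappa$, $\Lambda_N\ge N/10$, $S\ge\Lambda_N\ge n/20$ and $Y_\Sigma\le2\sqrt n$. The sequence $\Lambda_m$ is concave in $m$, with $\Lambda_0=\Lambda_n=0$. So on this set, for all $m$,
\begin{equation}\label{lambda}
\Lambda_m\ge\kappa\min(m,M)(1-m/n),\qquad\Lambda_m\ge\min(m,n-m)/10 .
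\end{equation}

\emph{Step 4: gradient bounds.}
We claim that where $\chi>0$, each function $\psi=\log\ell_m$ satisfies
\begin{equation}\label{grad}
\sum_i(\partial_{Y_i}\psi)_+\le\frac1\kappa,\qquad
\sum_iY_i(\partial_{Y_i}\psi)_-\le\frac{60}{\sqrt n},\qquad
\|\nabla_W\psi\|_2\le\frac{35}{\sqrt M}.
\end{equation}
We check these in turn from (\ref{partials}) and (\ref{lambda}).
\begin{enumerate}
\item The first sum is $\min(m,M)(1-T_m)/\Lambda_m$, and $T_m\ge m/n$.
\item The second sum is zero if $m\ge M$. If $m<M$, it is at most
\[
\frac{Y_\Sigma T_m}{\Lambda_m}=Y_\Sigma\Big(\frac1S+\frac{m}{n\Lambda_m}\Big)\le2\sqrt n\cdot\frac{30}n .
\]
\item The sum $\sum_{j>M}(\min(1,m/j)-m/n)^2$ is at most $m^2/M$ if $m\le M$, at most $2m$ if $M<m\le n/2$, and at most $(n-m)^2/n$ if $m>n/2$. In each case its square root is at most $15\Lambda_m/\sqrt M$. The term $1/S$ adds at most $\sqrt n/S\le20/\sqrt n$ to the norm.
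\end{enumerate}
Where the $Y_i$ are distinct, the map $(Y,W)\mapsto(\log\ell_1,\dots,\log\ell_{n-1},S)$ is a local diffeomorphism. So the chain rule applies to $\Phi$ almost everywhere, and $\nabla\Phi$ is a convex combination of the $\nabla\log\ell_m$. The three left sides in (\ref{grad}) are convex functions of the gradient. Hence (\ref{grad}) also holds for $\psi=\Phi$, almost everywhere on $\{\chi>0\}$.

\emph{Step 5: conclusion.}
For $t>0$, let $f_t=\chi\cdot\clip(1-\Phi/t)$. For large $n$, we have $\E f_t\ge a-\Prob[\chi<1]\ge\varepsilon/2$. The second factor of $f_t$ has gradient $-t^{-1}\I[0<\Phi<t]\nabla\Phi$. Thus Lemma \ref{entropy}, (\ref{chi}) and (\ref{grad}) give, uniformly in $t$,
\[
\Ent f_t\le\Big(\frac1\kappa+\frac{60}{\sqrt n}+\frac{70C_0}{\varepsilon\sqrt M}\Big)\frac{h(t)-h(0)}{t}+\frac{M}{\sqrt n}+O(M^{-1/2}).
\]
By the choice of $M$, the factor in parentheses is $(1+o(1))/\log n$. Let $t\to0$ with $n$ fixed. Then $f_t\to\chi\I_A$ almost surely. Since $\Prob[\chi=1]\to1$ and $I$ is uniformly continuous, $\Ent(\chi\I_A)=I(a)+o(1)$. With (\ref{deriv}), we obtain
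\[
I(a)\le(1+o(1))\frac{n\,\delta(A)}{\log n}+o(1).
\]
The result follows because $I$ is bounded away from zero on $[\varepsilon,1-\varepsilon]$.
\end{proof}

\subsection{The Case of the Uniform Distribution}

To show that our bounds are attained, we need a local form of the classical Gumbel limit for the largest component.

\begin{lemma}\label{gumbel}
Let $g_n$ be the density of $n\max_iP_i-\log n$ for $P\sim\mu_n$. Then $g_n(y)\to e^{-y}\exp(-e^{-y})$ locally uniformly, $g_n(y)\le e^{2-y}$, and $\int g_n^2\to\frac14$.
\end{lemma}

\begin{proof}
Let $G_n$ be the distribution function of $\max_iP_i$. Put $v=(\log n+y)/n$ and $v'=v/(1-v)$. Conditioning on one component gives
\[
g_n(y)=(n-1)(1-v)^{n-2}\,G_{n-1}(v'),\qquad0<v<1 .
\]
This is at most $ne^{-(n-2)v}\le e^{2-y}$. It is known that $G_n((\log n+y)/n)\to\exp(-e^{-y})$ \citep{darling}. That convergence is uniform because the limit is continuous, so the first claim follows from the formula.

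Under $\mu_{n-1}$, each event $\{\Theta_i>v'\}$ has probability $(1-v')^{n-2}$. Any two occur together with probability $(1-2v')_+^{n-2}$, so they are negatively correlated. Chebyshev's inequality for the number that occur gives $G_{n-1}(v')\le1/((n-1)(1-v')^{n-2})$. Hence, uniformly in $y\le0$,
\[
g_n(y)\le\Big(1+\frac{v^2}{1-2v}\Big)^{n-2}=1+o(1).
\]
So the $g_n$ are uniformly bounded. They converge in $L^1$ by Scheff\'e's lemma, and hence in $L^2$. Finally, $\int e^{-2y}\exp(-2e^{-y})\,dy=\frac14$.
\end{proof}

We can now prove the correlation inequality.

\begin{theorem}\label{main}
There is a sequence $\epsilon_k\to0$ such that, for all $k\ge2$ and all lower sets $A,B\subseteq\Delta^{k-1}$ with $\mu_k(A)=a$ and $\mu_k(B)=b$:
\begin{enumerate}
\item $\displaystyle\mu_k(A\cap B)-ab\ge\frac{a(1-a)\,b(1-b)}{2k}$;
\item $\displaystyle\mu_k(A\cap B)-ab\ge\frac{\log k}{k}\big(I(a)I(b)-\epsilon_k\big)$.
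\end{enumerate}
The second bound is sharp. For fixed $a,b\in(0,1)$, the sublevel sets of $s_{\max}$ and $s_{\sep}$ with these measures satisfy $\mu_k(A\cap B)-ab\sim I(a)I(b)\frac{\log k}{k}$.
\end{theorem}

\begin{proof}
For (1), take $J(x)=x(1-x)$, so that $r_J(x,\alpha)=\alpha^2$. By Lemma \ref{crude}, the Transfer Lemma applies with $K=L=1$ and $c=1/(k-1)$. It gives $\gamma=1/(k+\sqrt{k-1})\ge1/(2k)$.

For (2), fix a small $\varepsilon>0$. Choose a smooth convex function $\omega$ with $\omega=0$ on $[0,\varepsilon/2]$ and $\omega'=1$ on $[\varepsilon,1]$, and let $J=\omega\circ I$. Then $J$ is smooth, $(I-\varepsilon)_+\le J\le I$, and $J$ vanishes outside $[\varepsilon',1-\varepsilon']$ for some $\varepsilon'\in(0,\varepsilon]$. Also
\[
-J''(v)=\omega'(I(v))/v-\omega''(I(v))I'(v)^2\le1/v .
\]
With $K=1+\sup|J''|$, Taylor's formula therefore gives
\[
r_J(x,\alpha)=\int_{x-\alpha}^x(v-x+\alpha)(-J''(v))\,dv\le\min(\alpha,K\alpha^2).
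\]

Let $c=(1-\varepsilon)\frac{\log k}{k}$, and take $n_0\ge3$ from the Facet Lemma for $\varepsilon'$. We check that $\delta(A)\ge cJ(\mu_n(A))$ for $2\le n\le k$, once $k$ is large. As $\delta\ge0$, we may assume that $\mu_n(A)\in[\varepsilon',1-\varepsilon']$. For $n\ge n_0$, the bound follows from the Facet Lemma, because $\frac{\log n}{n}$ is decreasing. For $n<n_0$, Lemma \ref{crude} gives $\delta(A)\ge\varepsilon'(1-\varepsilon')/n_0$, which exceeds $c$ for large $k$. The constants $K$ and $L=\sup|J'|$ do not depend on $k$, so the Transfer Lemma gives
\begin{equation}\label{smooth}
\mu_k(A\cap B)\ge ab+\gamma_kJ(a)J(b),\qquad\gamma_k\sim(1-\varepsilon)\frac{\log k}{k}.
\end{equation}
Since $\varepsilon$ is arbitrary, (2) follows.

For sharpness, let $A=\{s_{\max}\le v\}$ and $B=\{s_{\sep}\le r\}$, where $G_k(v)=a$ and $r^{k-1}=b$. The set $B$ is the simplex shrunk about $u$ by the factor $r$. Hence
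\[
\mu_k(A\cap B)-ab=b\Big[G_k\Big(\frac1k+\frac{v-1/k}{r}\Big)-G_k(v)\Big].
\]
The bracket is the integral of $g_k$ over an interval that starts at $kv-\log k$ and has length $(kv-1)(1/r-1)$. The starting point tends to the number $y$ with $\exp(-e^{-y})=a$, where the Gumbel density equals $I(a)$. The length is asymptotic to $\log(1/b)\frac{\log k}{k}$. Lemma \ref{gumbel} completes the proof.
\end{proof}

Let $\tau_k$ and $\rho_k$ be the infima of $\tau$ and $\rho$ over all pairs of scores under $\mu_k$.

\begin{theorem}\label{rank}
We have $\tau_2=1$, $\tau_3=\frac12$, and $\tau_k\ge\frac1{11k}$ for all $k$. As $k\to\infty$,
\[
\tau_k\sim\frac{\log k}{2k},\qquad\rho_k\sim\frac{3\log k}{4k}.
\]
For fixed source error $\Gamma\in(0,1)$ and $0\le\eta\le1$, the supremum of the difference between the ATC estimates of two scores, over all scores and all targets with $|d\mu'/d\mu_k-1|\le\eta$, is
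\[
2\eta\Big(\Gamma(1-\Gamma)-(1+o(1))\,I(\Gamma)^2\,\frac{\log k}{k}\Big).
\]
The pair $(s_{\max},s_{\sep})$ attains $\tau_3$ and all three asymptotic values.
\end{theorem}

\begin{proof}
The statement on ATC follows from Theorem \ref{main} and the second part of Lemma \ref{agree}.

For the lower bounds we use (\ref{taurho}). Part (1) of Theorem \ref{main} has $\gamma=\frac1{2k}$, $L=1$ and $\bar J=\frac16$, which gives $\tau\ge\frac7{72k}\ge\frac1{11k}$. In (\ref{smooth}) we have $\bar J\ge\int_0^1I-\varepsilon=\frac14-\varepsilon$. Letting $k\to\infty$ and then $\varepsilon\to0$, we find that, uniformly over pairs of scores,
\begin{equation}\label{lower}
\rho\ge\Big(\frac34-o(1)\Big)\frac{\log k}{k},\qquad
\tau\ge\Big(\frac13-o(1)\Big)\rho+\Big(\frac14-o(1)\Big)\frac{\log k}{k}.
\end{equation}
Together these give $\tau\ge(\frac12-o(1))\frac{\log k}{k}$.

Now consider $s_{\max}$ and $s_{\sep}$, with $k\ge3$. In (\ref{polar}), $s_{\sep}(P)=R$ and $s_{\max}(P)=1/k+RD$, where $D=\max_i\Theta_i-1/k>0$. Let primes denote an independent copy. The variables $X=\log(R/R')$ and $\tilde X=\log(D/D')$ are independent and symmetric, and $|X|$ is exponential with rate $k-1$. Thus
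\begin{equation}\label{exact}
\tau(s_{\max},s_{\sep})=\E\,\mathrm{sign}\big[X(X+\tilde X)\big]=\Prob\big[|X|>|\tilde X|\big]=\E\,e^{-(k-1)|\tilde X|}.
\end{equation}
Let $\phi$ be the density of $\log D$. By the Cauchy--Schwarz inequality, the density of $\tilde X$ is at most $\int\phi^2$, so (\ref{exact}) is at most $\frac2{k-1}\int\phi^2$. With $n=k-1$, a change of variables and Lemma \ref{gumbel} give
\[
\int\phi^2=\int\Big(\log n+y-\frac nk\Big)g_n(y)^2\,dy\le\Big(\frac14+o(1)\Big)\log k .
\]
So this pair has $\tau\le(\frac12+o(1))\frac{\log k}{k}$. The second inequality in (\ref{lower}) then shows that it has $\rho\le(\frac34+o(1))\frac{\log k}{k}$.

Lastly, for $k=2$ any two vectors are comparable, so $\tau_2=1$. For $k=3$, we have $T_1=s_{\max}$ and $T_2=(2+s_{\sep})/3$. So whenever these two scores rank $P$ and $P'$ alike, the vectors are comparable, and almost surely any other two scores rank them alike too. Hence this pair attains $\tau_3$. Here $6D$ is uniform on $[1,4]$, and (\ref{exact}) gives $\tau_3=\frac29\int_1^4\int_1^y(x/y)^2\,dx\,dy=\frac12$.
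\end{proof}

\begin{remark}
The separation distance takes its maximum on the whole boundary of the simplex. Requiring scores to be maximal only at the vertices changes neither $\tau_k$ nor $\rho_k$. Indeed, $s+\varepsilon s_{\max}$ is strictly increasing along rays from $u$ and maximal only at the vertices, and for fixed $k$ its rank correlations converge to those of $s$ as $\varepsilon\to0$.
\end{remark}

\section{Discussion and Conclusion}

In this paper we asked how much of the agreement between confidence scores survives beyond two classes. For symmetric Dirichlet outputs and for Gaussian logits, its sign survives in every dimension. For uniform outputs, the guaranteed Kendall correlation falls from $1$ to $\frac12$ at three classes, and is asymptotic to $\frac{\log k}{2k}$. The $L^\infty$ norm, which \citet{maaz} recommend, belongs to a pair that asymptotically agrees least.

For a user of ATC, this means that two legitimate scores can flag nearly independent sets of examples when there are many classes. By Proposition \ref{trunc}, they can even rank the examples in nearly opposite orders. The close agreement reported by \citet{maaz} therefore does not follow merely from the scores being measures of confidence. It must depend on the particular scores, classifiers or shifts. Our results compare scores with each other, and do not say which one estimates accuracy best. They also do not cover the top-two margin, which is not Schur-convex.

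Some questions remain. We have shown that $(s_{\max},s_{\sep})$ minimizes Kendall's correlation for $k\le3$ and asymptotically, but we do not know whether it does so for every $k$. The sharp constants are proved only for the uniform distribution, and it would be interesting to find them for other Dirichlet laws and for Gaussian logits. Finally, we have not determined the weakest condition on the logits under which Theorem \ref{sign} holds.

\end{document}
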